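# Operating mixed stockpiles without grade forecasts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mine schedules with stockpiles are commonly bounded by a linear "warehouse" model, in which stored ore does not mix and all grades are known in advance. We determine how many homogeneously mixed stockpiles are needed to approach this bound when nothing is known about future grades. There is one plant, limited by tonnage and without blending constraints. Each parcel of ore has a fixed margin per tonne, revealed when it is mined. The extraction sequence and the grades are arbitrary.

Suppose first that stockpiles may be merged at no cost. With constant capacity, a constant interest rate and no closing date, $O(\varepsilon^{-1/2})$ stockpiles recover a fraction $1-\varepsilon$ of the discounted warehouse margin, with an absolute implied constant. For a finite horizon whose total capacity is $U$ times the smallest period capacity, $O(\varepsilon^{-1/2}\log 2U)$ stockpiles do so for all nonincreasing discount factors at once. For small $\varepsilon$ both orders are optimal, the first for interest rates up to 100% per period and the second for constant capacity.

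Without rehandling the exponent doubles. For margins in $[1,G]$ with $G\ge2$, small $\varepsilon$, and an interest rate of at most $\varepsilon/\ln G$ per period, the first setting requires $\Theta(\varepsilon^{-1}\log G)$ stockpiles. Fixed grade ranges attain this order.

## 1 Introduction

A stockpile lets a mine postpone the processing of ore until the plant has room for it. Once ore is tipped, however, it mixes with the rest of the pile and can only be reclaimed at the average grade. Bley, Boland, Froyland and Zuckerberg [2] integrated this effect into open pit production scheduling. Their aggregate tracking formulation follows each aggregate through the pile. Dropping its bilinear constraints gives a linear model, which they interpret as a warehouse. On their two test instances the warehouse bound is within about 1% of the nonlinear optimum. Later work developed other linear models [7] and schedules with several grade ranges [9].

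These models choose what to mix with full knowledge of the orebody. An operator has to choose before the later benches have been sampled. A mixture that is harmless if the plant is free next month is costly if rich ore arrives and leaves room for only half of it. Geological uncertainty has been addressed by stochastic programming [3,6], and recently by bounds on adaptive extraction policies [4]. We know of no earlier worst-case guarantee that quantifies the combined cost of mixing and of not knowing the future.

Our contribution is to determine this cost, up to constant factors, for a single tonnage-limited plant without blending constraints. The guarantees concern the processing margin, that is, revenue less processing cost. They hold for every realisation of the orebody and leave the extraction sequence, and hence the mining cost, unchanged.

- With free merging of piles, constant capacity, a constant interest rate and no closing date, $K$ stockpiles lose a fraction $O(K^{-2})$ of the warehouse margin without any forecast (Theorem 10). The constant does not depend on the interest rate, the life of the mine or the range of grades.
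- With free merging and a finite horizon, $O(\varepsilon^{-1/2}\log 2U)$ stockpiles keep the cumulative margin within a factor $1-\varepsilon$ of the warehouse at every date (Theorem 7). Here $U$ is total capacity divided by the smallest period capacity. Theorem 12 gives lower bounds of the same two orders.
- Without rehandling, and with sufficiently short periods, no policy that lacks forecasts improves on fixed grade ranges by more than a constant factor in the number of piles. For margins in $[1,G]$, $G\ge 2$, and small $\varepsilon$, that number is $\Theta(\varepsilon^{-1}\log G)$ (Theorem 13).

Several ingredients have precedents. Keeping the ore flows of a warehouse plan and letting the metal follow the mixture is the idea of the Rebalance heuristic of [2]. A loss of order $K^{-2}$ from $K$ classes is familiar from static priority service [10]. Dyadic intervals that are merged when they hold little mass come from the q-digest [8], and thresholds proportional to the mass on one side come from biased quantile summaries [5]. Andoni et al. [1] use binary refinement to approximate one-dimensional hinge sums to additive error $\varepsilon$ in space $O(\varepsilon^{-1/2})$.

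Those summaries answer queries about an accumulating data set. Here the best material is continually removed, every removal can incur an irreversible loss, and these losses must not accumulate over time. The main new step is to show that the losses outstanding at any date, at each resolution, can be charged to disjoint intervals of plant time.

Section 2 describes the model. Section 3 introduces a restricted warehouse, and Section 4 shows how to imitate it with few stockpiles. Section 5 contains the lower bounds. The results are theoretical, and we have not optimised the constants.

## 2 Problem description and the warehouse bound

The output of the mine is a *stream* of finitely many divisible parcels. Each parcel has a period in which it is mined, a tonnage, and a *margin* $v>0$ per tonne. Material without positive margin is waste. Precedence constraints and mining capacities only restrict which streams can occur, and we allow all streams.

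In period $t$ the new parcels are revealed. The plant is fed at most $P_t$ tonnes, taken from these parcels and from the piles as they stood at the end of period $t-1$. Reclaiming from a pile removes the same fraction of each of its constituents. The remaining new material is stockpiled or sent to waste. There are at most $K$ piles, initially empty and unlimited in size. Ore that is never processed earns nothing.

*Without rehandling*, material leaves a pile only for the plant. *With rehandling*, it may also be moved between piles or to waste at no cost. Our policy only merges whole piles. A policy is *nonanticipative* if its decisions in period $t$ do not depend on parcels mined later.

We consider two settings for the capacities and the discount factors $\delta_t$.

- **(ST)** The stationary setting: $P_t=1$ and $\delta_t=\rho^t$ for all $t\ge1$, where $\rho=1/(1+q)$ and $q>0$.
- **(FH)** The finite horizon setting: there are $T$ periods, $P_t\ge1$, and $\delta_1\ge\dots\ge\delta_T\ge\delta_{T+1}=0$. We put $U=\sum_tP_t$.

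The value 1 only fixes the unit of mass, which we call a tonne. For a nonnegative sequence $x$, write $\bar x_n=\sum_{t\le n}x_t$ and

$$PV(x)=\sum_t\delta_tx_t=\sum_n(\delta_n-\delta_{n+1})\bar x_n. \tag{1}$$

Let $g_t$ be the total margin that a plan processes in period $t$. The *greedy warehouse* stores all parcels separately and always processes the best available ore. Let $w_t$ be its margin in period $t$, and let $W=PV(w)$.

**Proposition 1.** *Every plan, with any number of stockpiles and any knowledge of the future, satisfies $\bar g_n\le\bar w_n$ for all $n$. Hence $PV(g)\le W$.*

*Proof.* For $\tau>0$, let $w_t(\tau)$ be the tonnage of margin above $\tau$ that the greedy warehouse processes in period $t$, so that $w_t=\int_0^\infty w_t(\tau)\,d\tau$. Then $\bar w_n(\tau)$ is the minimum of $\bar w_{n-1}(\tau)+P_n$ and the tonnage above $\tau$ mined by period $n$. Every plan satisfies the corresponding inequality. Apply induction on $n$, integrate over $\tau$, and use (1). □

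A policy is *$\varepsilon$-optimal* if $PV(g)\ge(1-\varepsilon)W$ on every stream, in expectation if it is randomised. Fixed grade ranges give a first such policy.

**Proposition 2.** *If all margins lie in a known interval $[1,G]$, $G>1$, there is an $\varepsilon$-optimal nonanticipative policy without rehandling that uses $K=\lceil\varepsilon^{-1}\ln G\rceil$ stockpiles.*

*Proof.* Round margins down to the values $G^{k/K}$, $0\le k<K$, keep one pile for each value, and act greedily on the rounded margins. This reproduces the greedy warehouse of the rounded stream, whose value is at least $G^{-1/K}W\ge(1-\varepsilon)W$. □

## 3 A restricted warehouse

Our policy imitates a simulated warehouse, called the *ledger*, whose stock is limited in range and amount. During the construction we fix an integer $\lambda\ge1$ and put $N=2^\lambda$ and $\varepsilon=N^{-2}$. All implied constants are absolute.

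An *octave* is an interval $[2^i,2^{i+1})$ with $i\in\mathbb Z$. For $0\le\ell\le2\lambda$, divide each octave into $2^\ell$ equal half-open intervals, the *cells* of *level* $\ell$. Define the following parameters, where "best" refers to all ore mined up to period $t$, whether or not it has been processed.

| | (ST) | (FH) |
|---|---|---|
| $H$ | $\lfloor 1/(1-\rho)\rfloor$ | $U$ |
| $\Phi_t$ | total margin of the best $H$ tonnes | total margin of the best tonne |
| ceiling $\Theta_t$ | $2\Phi_t/(\varepsilon^2H)$ | $\infty$ |

If less ore has been mined, $\Phi_t$ counts all of it. The *floor* $\theta_t$ is the largest power of two not exceeding $\varepsilon\Phi_t/H$, or zero if $\Phi_t=0$. The sequences $\Phi_t$, $\theta_t$ and $\Theta_t$ are nondecreasing.

In (FH), Proposition 1 gives $\Phi_n\le\bar w_n$. In (ST) it gives $\Phi_n\le\bar w_{n+H-1}$. Since $H-1\le1/q$, in (ST) we have

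$$\tfrac12<H(1-\rho)\le1,\qquad \rho^{H-1}\ge e^{-1},\qquad (1-\rho)\sum_n\delta_n\Phi_n\le eW. \tag{2}$$

A parcel of margin $v$ mined in period $t$ receives a permanent *nominal margin*: the left endpoint of the cell of level $2\lambda$ containing $\min\{v,\Theta_t\}$. This rounding loses a factor of at most $1+\varepsilon$.

In period $t$ the ledger receives a copy of the new parcels and processes greedily by nominal margin. It then makes two deletions:

- It deletes all stock of nominal margin below $\theta_t$.
- It deletes just enough *new* material to leave at most $H/\varepsilon$ tonnes of each nominal margin.

Let $z_t$ be the nominal margin processed by the ledger. Let $w'_t$ be the nominal margin it would process if it made no deletions. Proposition 1 gives $\bar z_n\le\bar w'_n\le\bar w_n$.

**Lemma 3.**

(i) *At the end of any period, the ledger holds at most $HN^4$ tonnes in each cell. It occupies $O(\lambda)$ octaves in (ST) and $O(\lambda+\log U)$ octaves in (FH).*

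(ii) *In (FH), $\bar z_n\ge\bar w'_n-\varepsilon\bar w_n$ for all $n$. In (ST), $PV(z)\ge PV(w')-O(\varepsilon)W$.*

*Proof.* (i) An octave contains $N^2$ nominal margins, each with at most $HN^2$ tonnes. All stock has nominal margin at least $\theta_t\ge\varepsilon\Phi_t/(2H)$. In (ST), nominal margins are at most $\Theta_t$. In (FH), those left in stock are at most $\Phi_t$, because at least one tonne of equal or better ore has just been processed.

(ii) Fix $\tau>0$, and define $z_t(\tau)$ and $w'_t(\tau)$ as in Proposition 1. Consider the periods with $\theta_t\le\tau$, in which the floor deletes nothing above $\tau$. Let $u$ be the first of them in which the tonnage limit deletes material above $\tau$, with $u=\infty$ if there is none. Up to $u$ we have $z_t(\tau)=w'_t(\tau)$. After period $u$, both warehouses hold at least $H/\varepsilon$ tonnes above $\tau$. Therefore $z_t(\tau)<w'_t(\tau)$ is possible only if $\theta_t>\tau$, or if the setting is (ST) and $t>u+H/\varepsilon$.

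Integrated over $\tau$, the first exception costs at most $P_t\theta_t$ in period $t$. In (FH) the total up to $n$ is at most $U\theta_n\le\varepsilon\bar w_n$. In (ST) its present value is at most $2e\varepsilon W$, by (2).

For the second exception, $\rho^{H/\varepsilon}\le e^{-1/(2\varepsilon)}$ gives

$$\sum_{t>u+H/\varepsilon}\delta_t\le2\varepsilon\sum_{u<t\le u+H/\varepsilon}\delta_t\le2\varepsilon\sum_t\delta_tw'_t(\tau).$$

The integral over $\tau$ is at most $2\varepsilon W$. □

## 4 Solution approach

### 4.1 Overview

The policy keeps one *scrap pile*, which is never reclaimed. Every other pile has a *label*, which is a cell, and a *share*, which is a part of the ledger's stock. We maintain three properties:

- The shares partition the ledger's stock, and each pile has the same tonnage as its share.
- All nominal margins in a pile, and in its share, lie in its label.
- Different piles have different labels.

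At the end of each period, every cell is declared *light* or *heavy* by a rule that depends only on the ledger's history. Cells of level $2\lambda$ are always light, so each nominal margin lies in exactly one inclusion-wise maximal light cell. Figure 1 gives the policy.

> **Consolidate** (period $t$)
>
> 1. Run the ledger for period $t$, breaking ties arbitrarily.
> 2. Feed to the plant the new material that the ledger processed. From each pile, reclaim as many tonnes as the ledger processed from its share.
> 3. Send to waste the new material that the ledger deleted. Merge all piles with labels below $\theta_t$ into the scrap pile.
> 4. For each maximal light cell $J$, merge the piles with labels contained in $J$, and add the remaining new material with nominal margin in $J$. Give the resulting pile, if nonempty, the label $J$. Its share consists of the merged shares and the ledger's copy of the added material.

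**Fig. 1.** The stockpiling policy.

Since $\theta_t$ is a power of two, the floor never cuts through a label. The tonnage limit affects only new material. Hence the three properties are preserved, and the policy is feasible and nonanticipative.

Note that a pile is never split. If its label becomes heavy, it stops receiving ore, and finer piles take over. A tonne is moved only to a strictly larger label or to the scrap pile, so it is rehandled at most $2\lambda+1$ times.

### 4.2 Light and heavy cells

Let $J=[a,b)$ be a cell of level $\ell$ in the octave $[2^i,2^{i+1})$. At the end of period $t$, define:

- $\mu(J)$, the ledger's tonnage in $J$;
- $X(J)$, the ledger's tonnage of nominal margin at least $b$;
- $Y(J)$, the total nominal margin of the latter material, divided by $2^i$. Thus $Y(J)\ge X(J)$.

We assign to $J$ a *credit* $C(J)$, which measures how much mixing it can afford. In (FH), put

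$$A(J)=0,\qquad S(J)=1+X(J),\qquad C(J)=Y(J)+S(J)+S(J)^2/H.$$

In (ST) the credit also uses past cutoffs. The *cutoff* $\gamma_u$ is the lowest nominal margin processed by the ledger in period $u$ if it filled the plant. Otherwise, and for $u\le0$, put $\gamma_u=0$. The *age* $A(J)$ is the largest integer $A\ge0$ such that $\gamma_u\ge b$ whenever $t-A<u\le t$. Put

$$S(J)=1+X(J)+A(J).$$

In both settings, $J$ has *class* $j$ if $2^j\le S(J)<2^{j+1}$. In (ST), let

$$\sigma_j=(2^j/H)^{1/4},\qquad m_j=\min\{\gamma_u:\ t-2^{j+1}<u\le t\}.$$

A cell of class $j$ is *remote* if $\sigma_j\le1$ and $a\ge(1+\sigma_j)m_j$. Such a cell lies well above a recent cutoff, and it receives extra credit:

$$C(J)=Y(J)+S(J)+\frac{S(J)^2}{H}+2^{-\ell}H+\begin{cases}\sigma_j^2H&\text{if $J$ is remote,}\\0&\text{otherwise.}\end{cases} \tag{3}$$

In both settings, put $\omega_\ell=2^{-|\ell-\lambda|/2}$, so that $\sum_\ell\omega_\ell<6$. A cell of level $\ell<2\lambda$ is light if

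$$\mu(J)\le\eta_\ell\,C(J),\qquad\text{where }\eta_\ell=2^\ell\varepsilon\omega_\ell, \tag{4}$$

and heavy otherwise. With $y=2^{\ell-\lambda}$, we have $\eta_\ell=y^{3/2}/N$ for $y\le1$ and $\eta_\ell=y^{1/2}/N$ for $y\ge1$. In particular $\eta_\ell\ge N^{-5/2}$.

### 4.3 The number of stockpiles

We count heavy cells one class at a time, using the following lemma.

**Lemma 4.** *Let $B>0$ and $0<\beta\le2$. At the end of any period, the number of heavy cells with $X(J)\le\beta B$ and $C(J)\ge B$ is $O(\beta^{1/4}N+\lambda)$. At most $1+\beta/\eta_\ell$ of them have level $\ell$.*

*Proof.* Fix a level, set aside the lowest of these cells, and let $k$ be the number remaining. They lie above the cell set aside, so together they hold at most $\beta B$ tonnes. Each holds more than $\eta_\ell B$ tonnes. Hence $k\le\beta/\eta_\ell$. Over the levels with $y\ge1$, these bounds sum to $O(\beta N)$.

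Now let $y<1$ and $D=1+5(\lambda-\ell)$, so that $2^D=2y^{-5}$. Suppose that $k\ge(D+2)2^\ell$. The highest $2^\ell$ of the $k$ cells hold more than $2^\ell\eta_\ell B=y^{5/2}B$ tonnes. An octave has only $2^\ell$ cells of this level, so their octave indices exceed those of the lowest $2^\ell$ cells by at least $D$. Each of the lowest $2^\ell$ cells therefore has

$$C(J)\ge Y(J)>2^Dy^{5/2}B.$$

Being heavy, they together hold more than $2^Dy^5B=2B$ tonnes, a contradiction.

Thus $k<(3+5\log_2(1/y))\,yN=O(y^{3/4}N)$. Combining this with $k\le\beta y^{-3/2}N$ gives

$$k=k^{1/4}k^{3/4}=O(\beta^{1/4}y^{3/16}N),$$

which sums geometrically over $y<1$. At most $2\lambda$ cells were set aside. □

**Proposition 5.** *Consolidate uses $O(N\log2U)$ stockpiles in (FH) and $O(N)$ stockpiles in (ST).*

*Proof.* After Step 4, each label is an occupied octave or one of the two halves of a heavy cell. By Lemma 3(i), it suffices to count heavy cells.

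A heavy cell satisfies $HN^4\ge\mu(J)>N^{-5/2}S(J)^2/H$, so $S(J)<HN^4$. Thus only $O(\lambda)$ classes with $2^j>H$ occur. For each, apply Lemma 4 with $B=4^j/H$ and $\beta=2H/2^j$. Together they contain $O(N+\lambda^2)=O(N)$ heavy cells.

In (FH), at most $1+\log_2U$ classes remain. Each contains $O(N)$ heavy cells, by Lemma 4 with $B=2^j$ and $\beta=2$.

In (ST), the term $2^{-\ell}H$ in (3) shows that every heavy cell holds more than $HN^{-3}$ tonnes. On each level, all heavy cells except the highest therefore have $S(J)>HN^{-3}$. Apart from at most $2\lambda$ cells, only $O(\lambda)$ classes with $2^j\le H$ occur. Fix one of them.

Its remote heavy cells number $O(\sigma_j^{1/2}N+\lambda)$, by Lemma 4 with $B=\sigma_j^2H$ and $\beta=2\sigma_j^2$.

Any other heavy cell $[a,b)$ of this class has $a<(1+\sigma_j)m_j$. It also has $m_j<b$, since its age is less than $2^{j+1}$. It therefore meets $[m_j,(1+\sigma_j)m_j)$ and has length greater than $2^{-\ell}m_j/2$. So there are at most $2+2\sigma_jyN$ such cells on level $\ell$. For $y\ge1$, Lemma 4 with $B=2^j$ and $\beta=2$ also bounds their number by $1+2y^{-1/2}N$. Use the first bound for $y\le\sigma_j^{-2/3}$ and the second otherwise. The total is $O(\sigma_j^{1/3}N+\lambda)$.

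The numbers $\sigma_j\le1$ form a geometric sequence, so the sum over the classes is $O(N+\lambda^2)=O(N)$. □

### 4.4 The loss from mixing

Let $h_t$ be the nominal margin that physically reaches the plant in period $t$. The *excess* of a pile is the total nominal margin of its contents minus that of its share. A scrapped pile retains the excess it had just before its share was deleted.

Adding new material does not change the excess, and merging adds excesses. Reclaiming increases the excess by the difference between what the ledger and the plant receive. Thus $\bar z_n-\bar h_n$ is the total excess at the end of period $n$.

Fix $n$. A *remnant* $r$ is a nonempty pile as it stands just after a reclaim in a period $t_r\le n$, provided nothing further is reclaimed up to period $n$ from it or from any pile into which it is merged. Tracing the piles backwards through their merges shows that the total excess is the sum of the excesses of the remnants. The shares of different remnants are disjoint.

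Let $J_r=[a_r,b_r)$ be the label of $r$, and let $i_r$ be its octave index. Let $s_r$ be the last period before $t_r$ in which $J_r$ was a maximal light cell. The pile received no material between the end of $s_r$ and the reclaim in $t_r$. Write $X_r,Y_r,A_r,S_r,C_r$ for the quantities of $J_r$ at the end of $s_r$. The class and remoteness of $r$ also refer to that time.

The share of $r$ is in the ledger from the end of $s_r$ and is not processed up to $n$. Since the ledger is greedy, we obtain:

> (∗) In every period $u$ with $s_r<u\le n$ and $\theta_{u-1}\le2^{i_r}$, the ledger fills the plant with ore of nominal margin at least $a_r$.

The condition on the floor holds for all $u\le t_r$. Define the *window* of $r$ by

$$I_r=\{s_r-A_r+1,\dots,t_r\}.$$

For each cell of level $\ell<2\lambda$ that labels a remnant, select the latest remnant with that label. Let $E_\ell$ be the set of selected remnants.

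**Lemma 6.**

(i) $\displaystyle\bar z_n-\bar h_n\le\varepsilon\sum_{\ell<2\lambda}\omega_\ell\sum_{r\in E_\ell}2^{i_r}C_r.$

(ii) *The windows of the members of $E_\ell$ are disjoint, and higher labels have later windows.*

(iii) *We have $z_u\ge2^{i_r}$ for $u\in I_r$, and the ledger processes all material counted by $X_r$ in periods $s_r+1,\dots,t_r$. Moreover,*

$$\sum_{r\in E_\ell}2^{i_r}(Y_r+S_r)\le3\bar z_n.$$

*Proof.* (i) A cell of level $2\lambda$ contains one nominal margin, so its remnants have zero excess. Let $r\in E_\ell$. An earlier remnant $r'$ with the same label has $t_{r'}\le s_r$. Otherwise it would be the same pile as $r$ and would be reclaimed again in $t_r$.

At the end of $s_r$, the ledger therefore contains the shares of all remnants labelled $J_r$. Their total tonnage is at most the value of $\mu(J_r)$ at that time. Their excess per tonne is at most the length $2^{i_r-\ell}$ of $J_r$. By (4), their total excess is at most $\varepsilon\omega_\ell2^{i_r}C_r$.

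(ii) Let $r,r'\in E_\ell$ with $J_r$ below $J_{r'}$. In period $t_r$ the ledger processes ore below $a_{r'}$, and $\theta_{t_r-1}\le2^{i_r}\le2^{i_{r'}}$. By (∗) for $r'$, we get $t_r\le s_{r'}$. This proves the claim in (FH). In (ST) we also have $\gamma_{t_r}<b_{r'}$, so the definition of age gives $t_r\le s_{r'}-A_{r'}$.

(iii) The bound on $z_u$ follows from the definition of age for $u\le s_r$, and from (∗) for $u>s_r$. The material counted by $X_r$ is not deleted before period $t_r$. It has priority over ore in $J_r$, some of which is processed in $t_r$, so it is all processed by then. Consequently,

$$\sum_{u\in I_r}z_u\ge2^{i_r}\max\{Y_r,\,1+A_r\}\ge\tfrac13\,2^{i_r}(Y_r+S_r).$$

Sum over the disjoint windows. □

This already settles the finite horizon case.

**Theorem 7.** *In (FH), for every $0<\varepsilon<1$, there is a deterministic nonanticipative policy with rehandling that uses $O(\varepsilon^{-1/2}\log2U)$ stockpiles and satisfies*

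$$\bar g_n\ge(1-\varepsilon)\bar w_n\qquad\text{for all streams and all }n\le T.$$

*It is therefore $\varepsilon$-optimal for all nonincreasing discount factors simultaneously.*

*Proof.* By Lemma 6(iii), $X_r\le U$. Hence $S_r\le2H$ and $C_r\le3(Y_r+S_r)$. Lemma 6 now gives $\bar z_n-\bar h_n\le54\varepsilon\bar w_n$.

There is no ceiling in (FH), so $\bar w'_n\ge(1-\varepsilon)\bar w_n$. With Lemma 3(ii) we obtain $\bar g_n\ge\bar h_n\ge(1-56\varepsilon)\bar w_n$. Choose the least $\lambda$ for which $56\cdot4^{-\lambda}$ is at most the required accuracy, and apply Proposition 5. □

### 4.5 The stationary setting

In (ST) we must also pay for the additional credits in (3). The remote credit is affordable because the cutoff has to rise appreciably before it can be used repeatedly.

**Lemma 8.** *In (ST), $PV(h)\ge PV(z)-O(\varepsilon)W$.*

*Proof.* Fix $n$ and $\ell$. We bound the contributions of the terms of (3) to $\sum_{r\in E_\ell}2^{i_r}C_r$. The first two contribute at most $3\bar z_n$.

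Since the capacity is one, Lemma 6(iii) gives

$$|I_r|\ge A_r+\max\{1,X_r\}\ge S_r/2. \tag{5}$$

Hence $\sum_{u\in I_r}(n-u+1)\ge S_r^2/8$. By disjointness, the third term contributes at most $(8/H)\sum_{u\le n}(n-u+1)z_u$.

For the last two terms, fix an octave with index $i$. It contains at most $2^\ell$ members of $E_\ell$, so the fourth term contributes at most $2^iH$ there.

List its remote members of class $j$ in increasing order as $r_1,r_2,\dots$. The windows of $r_{k+1},\dots,r_{k+4}$ lie in $(s_{r_k},s_{r_{k+5}}]$. By (5), this interval contains at least $2^{j+1}$ periods. The floor has not removed the octave by the end of $s_{r_{k+5}}$, so (∗) shows that all cutoffs in the interval are at least $a_{r_k}$. Thus $m_j\ge a_{r_k}$ in period $s_{r_{k+5}}$, and remoteness gives

$$a_{r_{k+5}}\ge(1+\sigma_j)\,a_{r_k}.$$

As $(1+\sigma_j)^{1/\sigma_j}\ge2$, the list has at most $10/\sigma_j$ members. Their remote credits contribute at most $10\sigma_j2^iH$. The sum over $j$ is $O(2^iH)$.

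An octave that contains a remnant has $2^i\le z_n+\theta_n$, since either (∗) applies to period $n$ or the octave is below the floor. Summing geometrically over octaves and using Lemma 6(i), we get

$$\bar z_n-\bar h_n\le O(\varepsilon)\Big(\bar z_n+\frac1H\sum_{u\le n}(n-u+1)z_u+Hz_n+H\theta_n\Big).$$

Multiply by $(1-\rho)\delta_n$ and sum over $n$. The first three terms in the bracket become $PV(z)$, $PV(z)/(H(1-\rho))$ and $H(1-\rho)PV(z)$. By (2), each is at most $2W$, and the fourth is at most $e\varepsilon W$. □

It remains to account for the margin hidden by the ceiling. The *premium* of a tonne of margin $v$ mined in period $t$ is $(v-\Theta_t)^+$. Let $\pi_t$ be the total premium mined in period $t$, and $\pi'_t$ the total premium that reaches the plant in period $t$.

**Lemma 9.** *In (ST), $PV(\pi')\ge PV(\pi)-2e\varepsilon W$.*

*Proof.* By knapsack duality,

$$\Phi_t=\min_{\tau\ge0}\Big(\tau H+\sum\text{tonnage}\cdot(v-\tau)^+\Big),$$

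where the sum is over the parcels mined up to $t$. A minimiser satisfies $\tau\le\Phi_t/H\le\Theta_t$. Using the same $\tau$ for $t-1$ gives $\Phi_t-\Phi_{t-1}\ge\pi_t$. Hence $\bar\pi_n\le\Phi_n$, and $PV(\pi)\le eW$ by (2).

Let $d=\lfloor\varepsilon H\rfloor$. We claim that if $\Phi_s\ge\varepsilon\Phi_{s+d}$, then all premium mined in period $s$ is processed by period $s+d$.

Assume $\pi_s>0$. Ore carrying this premium has nominal margin in the octave $[2^i,2^{i+1})$ containing $\Theta_s$. Let $Q$ be the tonnage of nominal margin at least $2^i$ mined up to $s+d$. Then

$$\min\{Q,H\}\le\frac{\Phi_{s+d}}{2^i}<\frac{2\Phi_s}{\varepsilon\Theta_s}=\varepsilon H,$$

so $Q<\varepsilon H<d+1$. None of this ore is deleted up to $s+d$, because $Q<H/\varepsilon$ and $\theta_{s+d}\le\Phi_s/H\le2^i$. It has priority in the ledger, which therefore holds none of it at the end of some period among $s,\dots,s+d$. At that time all piles in the octave are empty. None of the ore has been wasted or scrapped, so the claim follows.

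The periods $s\le n$ with $\Phi_s<\varepsilon\Phi_{n+d}$ form an initial segment, whose total premium is at most $\varepsilon\Phi_{n+d}$. The claim applies to all other $s\le n$. Thus $\bar\pi'_{n+d}\ge\bar\pi_n-\varepsilon\Phi_{n+d}$. By (1) and (2), $PV(\pi')\ge\rho^dPV(\pi)-e\varepsilon W$. Finally, $\rho^d\ge1-d(1-\rho)\ge1-\varepsilon$. □

We can now prove the main result.

**Theorem 10.** *In (ST), for every $q>0$ and $0<\varepsilon<1$, there is a deterministic $\varepsilon$-optimal nonanticipative policy with rehandling that uses $O(\varepsilon^{-1/2})$ stockpiles. The implied constant is absolute.*

*Proof.* A true margin is at most $1+\varepsilon$ times the nominal margin, plus the premium. Hence $W\le(1+\varepsilon)PV(w')+PV(\pi)$. A true margin is also at least the nominal margin plus the premium. Lemmas 3, 8 and 9 therefore give

$$PV(g)\ge PV(h)+PV(\pi')\ge PV(w')+PV(\pi)-O(\varepsilon)W\ge(1-O(\varepsilon))W.$$

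Reduce the internal accuracy by a constant factor and apply Proposition 5. □

Note that a closing date $D$ periods after the end of mining costs at most a further $\rho^DW$, since a warehouse could process everything scheduled after closure $D$ periods earlier.

Because the guarantee holds stream by stream, it can be combined with any method of planning the extraction.

**Corollary 11.** *In (ST) with rehandling, let extraction follow any rule, which may react to the grades observed so far. Let $M$ be its discounted mining cost. With $K\ge1$ stockpiles, a nonanticipative policy achieves a net present value of at least*

$$W-M-O(K^{-2})\,W$$

*in every realisation of the orebody. No plan with the same extraction exceeds $W-M$.*

Under any probability model with finite expectations, one may thus optimise extraction for the warehouse, with no bilinear constraints, and then operate the piles by Consolidate. The expected loss against the best joint policy is $O(K^{-2})$ times the expected warehouse margin of the chosen extraction rule. This is not a relative bound on net present value, which can be close to zero.

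## 5 Lower bounds

### 5.1 Policies with rehandling

The orders in Theorems 7 and 10 cannot be improved. The reason is that $K$ piles can only offer the plant a piecewise linear value curve with $K$ breakpoints.

**Theorem 12.** *Let $\varepsilon$ be below a sufficiently small absolute constant. Consider a nonanticipative policy, possibly randomised, with rehandling and $K$ stockpiles.*

(i) *If it is $\varepsilon$-optimal in (ST) with $q\le1$, then $K=\Omega(\varepsilon^{-1/2})$.*

(ii) *If it satisfies $\mathbb E\,\bar g_n\ge(1-\varepsilon)\bar w_n$ for all streams and all $n$ in (FH), with $P_t=1$ and $T\ge2$, then $K=\Omega(\varepsilon^{-1/2}\log T)$.*

*Proof.* Put $L=2H$ in (i) and $L=T$ in (ii). Period 1 supplies $L$ tonnes. The best tonne has margin 1 throughout, and the best $\xi$ tonnes have total margin $\sqrt\xi$ for $1\le\xi\le L$. Finitely many parcels approximate this curve from below arbitrarily well, so we omit the approximation error. Period 2 supplies $x$ tonnes of margin 1, with $x$ uniform on $[0,1]$. For $2\le n\le L$ we have $\bar w_n=x+\sqrt{n-x}$.

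Let $\varphi(\xi)$ be $g_1$ plus the largest margin obtainable from at most $\xi-1$ tonnes of the piles standing at the end of period 1. This function does not depend on $x$, is piecewise linear with at most $K$ breakpoints, and satisfies $\varphi(\xi)\le\sqrt\xi$. Mixing is irreversible and no margin exceeds 1, so $\bar g_n\le x+\varphi(n-x)$.

Let $Z\le L/2$ be a positive integer, and let $k_Z$ be the number of pieces of $\varphi$ on $[Z,2Z]$. On each piece, $\sqrt\xi-\varphi(\xi)$ is nonnegative and has second derivative at most $-\kappa$, where $\kappa=(2Z)^{-3/2}/4$. Its integral over a piece of length $\Delta$ is at least $\kappa\Delta^3/12$. By convexity,

$$\sum_{Z<n\le2Z}\mathbb E_x(\bar w_n-\bar g_n)\ge\frac{\kappa Z^3}{12k_Z^2}\ge\frac{Z^{3/2}}{136\,k_Z^2}. \tag{6}$$

For (i), take $Z=H$. By (2) and $\rho\ge1/2$, the weights $\delta_n-\delta_{n+1}$ are $\Omega(1/H)$ for $n\le2H$. The expected loss is therefore $\Omega(\sqrt H/(K+1)^2)$, whereas $W\le3\sqrt H$.

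For (ii), the expectation of the left side of (6) is at most $3\varepsilon Z^{3/2}$. Jensen's inequality gives $\mathbb E\,k_Z\ge(408\varepsilon)^{-1/2}$. Sum over the powers of two $1\le Z\le T/2$, and use $\sum_Z(k_Z-1)\le K$. □

### 5.2 Policies without rehandling

Without rehandling, a slowly rising grade forces the operator to keep opening new piles. Each delivery may be the last, so it cannot be ignored, and it must not be diluted by its predecessors.

**Theorem 13.** *Let $G\ge2$, let $\varepsilon$ be below a sufficiently small absolute constant, and consider (ST) with $q\le\varepsilon/\ln G$. A nonanticipative policy without rehandling, possibly randomised, that is $\varepsilon$-optimal for all streams with margins in $[1,G]$ needs $\Omega(\varepsilon^{-1}\log G)$ stockpiles. Hence Proposition 2 is optimal up to a constant factor in this range.*

*Proof.* Put $c=64(2e)^3$, $\alpha=1+c\varepsilon$ and $n=\lfloor\ln G/\ln\alpha\rfloor$. For small $\varepsilon$ we have

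$$\alpha\le2,\qquad \rho\ge\tfrac12,\qquad H\ge\max\{n,16\},\qquad n=\Omega(\varepsilon^{-1}\log G).$$

For $1\le k\le n$, stream $k$ supplies $2H$ tonnes of margin $\alpha^u$ in each period $u\le k$, and nothing afterwards. With the same random choices, the policy behaves identically on streams $k$ and $n$ up to period $k$. Call a pile *fresh* at the end of period $k$ if its average margin is at least $(\alpha^k+\alpha^{k-1})/2$. Let $F_k$ be the total tonnage of the fresh piles.

We first show that $F_k$ must often be large. On stream $k$, the greedy warehouse earns $\alpha^u$ in each period $u\le k$, which no plan can exceed. It earns $\alpha^k$ in each of the next $2H-1$ periods. If $F_k\le H/2$, then for $H\le m<2H$,

$$\bar w_{k+m}-\bar g_{k+m}\ge\frac H2\cdot\frac{\alpha^k-\alpha^{k-1}}2\ge\frac{c\varepsilon H\alpha^k}{8}.$$

By (2), we have $\rho^{3H}\ge(2e)^{-3}$ and $W\le2H\alpha^k$. It follows from (1) that

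$$W-PV(g)\ge H(1-\rho)\rho^{3H}\,\frac{c\varepsilon H\alpha^k}{8}\ge2\varepsilon W.$$

The loss is always nonnegative and has expectation at most $\varepsilon W$. So $F_k>H/2$ with probability at least $1/2$, and $\mathbb E\,F_k\ge H/4$.

Now run stream $n$ and fix one of the $K$ stockpile sites. If its pile is fresh in period $k$, at least half of that pile arrived in period $k$. In particular, it holds at most $4H$ tonnes. The site's contribution to $\sum_{k\le n}F_k$ is at most twice the tonnage delivered to it up to its last fresh period. That tonnage is at most $4H$ plus the amount reclaimed from the site up to period $n$.

The plant takes at most $n$ tonnes in these periods. Summing over the sites gives

$$\frac{nH}4\le\mathbb E\sum_{k\le n}F_k\le8HK+2n.$$

Since $H\ge16$, we conclude that $K\ge n/64$. □

Note that the hypothesis on $q$ asks for periods that are short relative to the discounting horizon. Theorem 13 is therefore a statement about frequent operating decisions, and it does not settle the case of annual periods without rehandling.

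## References

1. A. Andoni, C. Burns, Y. Li, S. Mahabadi and D. P. Woodruff. Streaming complexity of SVMs. arXiv:2007.03633, 2020.
2. A. Bley, N. Boland, G. Froyland and M. Zuckerberg. Solving mixed integer nonlinear programming problems for mine production planning with stockpiling. Preprint 2012/31, 2012.
3. N. Boland, I. Dumitrescu and G. Froyland. A multistage stochastic programming approach to open pit mine production scheduling with uncertain geology. Optimization Online, 2008.
4. A. H. Catalán and D. A. Canut-de-Bon. Scheduling with start-triggered revelation: dual bounds, probing policies, and an application to open-pit mining. arXiv:2612.18433, 2026.
5. G. Cormode, F. Korn, S. Muthukrishnan and D. Srivastava. Space- and time-efficient deterministic algorithms for biased quantiles over data streams. In *Proceedings of PODS*, 2006.
6. R. Goodfellow and R. Dimitrakopoulos. Global optimization of open pit mining complexes with uncertainty. *Applied Soft Computing*, 40:292–304, 2016.
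7. E. Moreno, M. Rezakhah, A. Newman and F. Ferreira. Linear models for stockpiling in open-pit mine production scheduling problems. *European Journal of Operational Research*, 260:212–221, 2017.
8. N. Shrivastava, C. Buragohain, D. Agrawal and S. Suri. Medians and beyond: new aggregation techniques for sensor networks. arXiv:cs/0408039, 2004.
9. M. Tabesh, A. Moradi Afrapoli and H. Askari-Nasab. A two-stage simultaneous optimization of NPV and throughput in production planning of open pit mines by introducing multi range stockpiles. Mining Optimization Laboratory Report Ten, University of Alberta, 2022.
10. R. Wilson. Efficient and competitive rationing. *Econometrica*, 57:1–40, 1989.

## A List of notation

| Symbol | Meaning |
|---|---|
| $K$ | number of stockpiles |
| $P_t$, $U$ | capacity in period $t$, and total capacity |
| $\delta_t$, $q$, $\rho$ | discount factor, interest rate, and $1/(1+q)$ |
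| $\bar x_n$, $PV(x)$ | cumulative sum and present value of a sequence |
| $g_t$, $h_t$ | true and nominal margin processed by the policy |
| $w_t$, $w'_t$ | greedy warehouse margin for the true and the nominal stream |
| $W$ | warehouse bound $PV(w)$ |
| $z_t$, $\gamma_t$ | nominal margin processed by the ledger, and its cutoff |
| $H$, $\Phi_t$ | reference tonnage and reference margin |
| $\theta_t$, $\Theta_t$ | floor and ceiling |
| $\mu$, $X$, $Y$ | ledger tonnage in a cell, tonnage above it, and scaled margin above it |
| $A$, $S$, $C$ | age, $1+X+A$, and credit of a cell |
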